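\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\thor}{t_{\mathrm{horizon}}}

\title{Survival Kernets Revisited:\\ A Short and Elementary Proof of the Accuracy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A survival kernet predicts a survival curve with a weighted Kaplan-Meier estimator whose weights come from a compressed training set. \citet{chen2024} proved a finite-sample bound on its mean squared error. We give a self-contained proof of this bound in about two pages. We write the error exactly as a nonnegative combination of weighted sums of residuals, one for time zero and one for each censored point. Given the censoring times, each sum has independent bounded terms, so the Cauchy-Schwarz and Chebyshev inequalities finish the job. No series expansion, exponential inequality, uniform deviation bound, or martingale is needed. The resulting bound is stronger than the original: it has no log factor, holds at every sample size, depends more mildly on the kernel, and needs no smoothness of the censoring distribution.
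\end{abstract}

\section{Introduction}

In survival analysis, we predict how long it takes for an event such as death to occur, using data in which some subjects are censored: we stop observing them before the event. The standard nonparametric tool is the estimator of \citet{km1958}, which \citet{beran1981} localized with kernel weights. This estimator is a product of dependent random ratios, which makes it harder to analyze than the weighted average used in kernel regression.

The \emph{survival kernet} of \citet{chen2024} runs Beran's estimator in a learned embedding space, after compressing the training data by the kernel netting method of \citet{kv2017}. Chen's main theorem bounds its integrated mean squared error. In this paper, we give a proof of that theorem that is:
\begin{itemize}
\item short (one algebraic identity, one second moment calculation, and the usual neighbor count from kernel regression);
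\item elementary (it imports no result from survival analysis or empirical process theory);
\item at full strength (it uses no additional assumption, and it improves both terms of the bound).
\end{itemize}
Table~\ref{tab:comparison} compares it with Chen's proof, the only earlier proof of the theorem that we know of. That proof builds on \citet{chen2019}, and through it on \citet{fr1981}. It expands the logarithm of the estimator into a regression term, a distribution function estimation term, and a remainder. The second term is controlled by a separately proved uniform deviation inequality for weighted empirical distributions.

\begin{table}[t]
\centering
\small
\caption{The two proofs and their conclusions. Notation is as in Section~\ref{sec:theory}, and factors depending only on the model constants are omitted.}
\label{tab:comparison}
\begin{tabular}{lcc}
\toprule
 & \citet{chen2024} & This paper\\
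\midrule
Error decomposition & series for the logarithm & finite identity\\
Good events & three & one\\
Tail bounds & Chernoff, Hoeffding, uniform CDF bound & Chebyshev\\
Smoothness used & survival and censoring times & survival times\\
Minimum sample size & required & none\\
Variance term & $\kappa^4\Psi(\log n)/n$ & $\kappa\Psi/n$\\
Bias term & $\kappa^2(1+\beta)^{2\alpha}\tau^{2\alpha}$ & $(1+\beta)^{2\alpha}\tau^{2\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

Two other routes to Kaplan-Meier error bounds are standard, and one could try to adapt either to survival kernets. The first writes the error as a stochastic integral using the Duhamel equation and applies counting process martingale theory (see \citealp{gill1994}, and \citealp{zhou1991,yang1992} for data that are not identically distributed). The second reduces the error to suprema of empirical processes \citep{dabrowska1989,blm1999,ausset2019}. Both need machinery because the error involves a random process at times that depend on the data. We avoid this by arranging that \emph{the only random times that appear are censoring times}. These are independent of the survival times, so we can simply condition on them.

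The ingredients have a long history. Our identity (Lemma~\ref{lem:identity}) is a weighted, finite-sum form of classical algebra, and we do not claim it as new. Its proof follows the redistribution of censored mass to the right by \citet{efron1967}; see also \citet{sd2001} and \citet{sb2023}. It can be read as the Duhamel equation summed by parts, or as saying that the Kaplan-Meier estimator is an augmented inverse probability weighted estimator in the sense of \citet{rr1992}. Closely related exact representations appear in \citet{xu2026} and \citet{mao2026}. Imputing a censored label by a conditional mean is the device of \citet{bj1979}, and holding censoring times fixed goes back to \citet{km1958} and \citet{meier1975}. The two triangle inequalities that handle compression are those of \citet{kv2017}, also used by Chen, and the binomial and covering estimates are textbook \citep[Chapters~4 and~5]{gkkw2002}. Our contribution is to combine these so that the guarantee reduces to the variance of a sum of independent variables. Every step is proved below.

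\section{Background}
\label{sec:background}

We recall the setting of \citet{chen2024}. A neural net, trained on independent pre-training data and then held fixed, maps raw features to embedding vectors in $\mathbb{R}^d$. The guarantee involves only the embedding vectors, so we work with them directly.

\paragraph{Model}
The triples $(U_i,T_i,C_i)$, $i=1,\dots,n$, are i.i.d. The embedding vector $U_i$ has distribution $\PP_{\mathsf U}$ with support $\mathcal U$. Given $U_i$, the survival time $T_i\ge0$ and the censoring time $C_i\ge0$ are independent.\footnote{Chen introduces the model with independence given the raw features, and invokes independence given the embedding in the proof (Appendix~A.3 of that paper, in the bound on term~I). The latter cannot be dropped. Take a constant embedding. In one model, let $T$ and $C$ be independent exponentials given a raw feature, uniform on $\{1,2\}$, that is their common rate. In another, let them be i.i.d.\ with survival function $((e^{-2t}+e^{-4t})/2)^{1/2}$. The observed data have the same law in both models, but $T$ does not.} We observe $U_i$, the time $Y_i=\min\{T_i,C_i\}$, and the indicator $D_i=\ind\{T_i\le C_i\}$.

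\paragraph{Prediction task}
The target is $S(t|u):=\PP(T_i>t\mid U_i=u)$. For a given horizon $\thor>0$, the error of an estimate $\widehat S$ is
\[
\mathcal L(\widehat S,S):=\E_{U\sim\PP_{\mathsf U}}\Big[\frac1{\thor}\int_0^{\thor}\big(\widehat S(t|U)-S(t|U)\big)^2dt\Big],
\]
where the test point $U$ is independent of the training data.

\paragraph{Weighted Kaplan-Meier estimators}
For weights $w_1,\dots,w_n\ge0$ that sum to~1, put
\[
R(s):=\sum_{i=1}^n w_i\ind\{Y_i>s\},\qquad
\Delta_k(s):=\sum_{i=1}^n w_i\ind\{Y_i=s,\,D_i=k\}\quad(k=0,1).
\]
The left limit $R(s-)=R(s)+\Delta_0(s)+\Delta_1(s)$ is the weight at risk at time $s$. The weighted Kaplan-Meier estimator is the finite product
\begin{equation}
\widehat S_w(t):=\prod_{s\le t:\ \Delta_1(s)>0}\Big(1-\frac{\Delta_1(s)}{R(s-)}\Big)\in[0,1].
\label{eq:km}
\end{equation}

\paragraph{Survival kernets}
Fix $\tau>0$, $\beta\in(0,1)$, and a nonincreasing $K:[0,\infty)\to[0,\infty)$ with $K(\tau)>0$. Training selects a $\beta\tau$-net of $U_1,\dots,U_n$, whose members are called exemplars, and assigns each $U_i$ to a nearest exemplar $q_i$. We only use that the $q_i$ are determined by $U_{1:n}:=(U_1,\dots,U_n)$, any random seed being fixed, and that
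\begin{equation}
\|U_i-q_i\|_2\le\beta\tau.
\label{eq:net}
\end{equation}
At a test point $u$, the kernet adds up the death counts and the at-risk counts of the clusters, weighting each cluster by the truncated kernel at its exemplar. Written in terms of training points, its prediction is $\widehat S(t|u)=\widehat S_w(t)$ with
\begin{equation}
w_i=\frac{K_i}{\sum_{j=1}^nK_j},\qquad K_i:=K(\|u-q_i\|_2)\,\ind\{\|u-q_i\|_2\le\tau\}.
\label{eq:weights}
\end{equation}
If every $K_i$ is zero, it uses $w_i=1/n$.

\section{Theory of Survival Kernets}
\label{sec:theory}

We list Chen's assumptions (Sections~\ref{sec:emb} and~\ref{sec:surv}), then state the guarantee and outline its proof (Section~\ref{sec:guarantee}). The full proof is in Appendix~\ref{sec:proofs}.

\subsection{The Embedding Space}
\label{sec:emb}

Write $B(u,r)$ for the closed Euclidean ball with center $u$ and radius $r$. The covering number $N(r;\mathcal U)$ is the least number of such balls with centers in $\mathcal U$ that cover $\mathcal U$.

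\medskip\noindent
\textbf{Assumption $\mathbf A^{\mathrm{technical}}$.}
\emph{$\PP_{\mathsf U}$ is a Borel probability measure on $\mathbb R^d$, and its support $\mathcal U$ is compact.}

\medskip\noindent
\textbf{Assumption $\mathbf A^{\mathrm{intrinsic}}$.}
\emph{For some positive constants $d'$, $C_{d'}$, and $r^*$, we have $\PP_{\mathsf U}(B(u,r))\ge C_{d'}r^{d'}$ whenever $u\in\mathcal U$ and $0<r\le r^*$.}

\subsection{Survival and Censoring Times}
\label{sec:surv}

\noindent
\textbf{Assumption $\mathbf A^{\mathrm{survival}}$.}
\emph{Given $U_i=u$, the times $T_i$ and $C_i$ have densities $f_{\mathsf T}(\cdot|u)$ and $f_{\mathsf C}(\cdot|u)$. For some positive constants $\theta$, $\lambda_{\mathsf T}$, and $\alpha$, and for all $u,u'\in\mathcal U$:
\begin{itemize}
\item[(a)] $\PP(Y_i>\thor\mid U_i=u)\ge\theta$;
\item[(b)] $|f_{\mathsf T}(s|u)-f_{\mathsf T}(s|u')|\le\lambda_{\mathsf T}\|u-u'\|_2^\alpha$ for $s\in[0,\thor]$.
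\end{itemize}}

\noindent
Chen also assumes that $f_{\mathsf C}$ is H\"older continuous in $u$ and that censoring is not almost sure. We need neither condition.

\subsection{Guarantee on Prediction Accuracy}
\label{sec:guarantee}

\begin{theorem}
\label{thm:main}
Under Assumptions $\mathbf A^{\mathrm{technical}}$, $\mathbf A^{\mathrm{intrinsic}}$, and $\mathbf A^{\mathrm{survival}}$, set
\[
\kappa:=\frac{K(0)}{K(\tau)},\qquad
\Psi:=\min\Big\{N\Big(\frac{(1-\beta)\tau}2;\mathcal U\Big),\ \frac1{C_{d'}((1-\beta)\tau)^{d'}}\Big\}.
\]
For every $n\ge1$, the survival kernet satisfies
\[
\E[\mathcal L(\widehat S,S)]\le\frac{8\kappa\Psi}{\theta^3n}+\Lambda\,(1+\beta)^{2\alpha}\tau^{2\alpha},
\]
where $\Lambda=9\lambda_{\mathsf T}^2\thor^2/\theta^3$ if $(1-\beta)\tau\le r^*$, and $\Lambda=(r^*)^{-2\alpha}$ otherwise.
\end{theorem}

The theorem of \citet[Section~3.2.3]{chen2024} gives the bound $\widetilde{\mathcal O}(\kappa^4\Psi/n)+(1+\beta)^{2\alpha}\tau^{2\alpha}\,\mathcal O(\kappa^2)$ for $n$ at least of order $\kappa/((1-\beta)\tau)^{d'}$. Since $\kappa\ge1$, Theorem~\ref{thm:main} implies it. Chen's proof applies $\mathbf A^{\mathrm{intrinsic}}$ at radius $(1-\beta)\tau$, so it works in our first case. The second case is trivial and is included so that every $\tau$ is covered.

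If $\beta$ is fixed, $\kappa$ stays bounded, and $\tau=n^{-1/(2\alpha+d')}$, then the error is $\mathcal O(n^{-2\alpha/(2\alpha+d')})$. This is the order of the lower bound of \citet{cr2014} that Chen compares against, now with no log factor.

\paragraph{High-level proof overview}
Fix a test point and a time $t$, condition on the training embeddings, and write $S$ for the true survival curve at the test point. Without censoring, $\widehat S_w(t)$ is the weighted average of the labels $\ind\{T_i>t\}$. With censoring, some labels are missing. For the analysis only, we give a point censored at time $s\le t$ the label $S(t)/S(s)$, which is the chance under $S$ of surviving past $t$ having survived past $s$. Let $Z(s)$ be the weighted sum, over the points with $Y_i>s$, of the label minus $S(t)/S(s)$. The proof has three steps.
\begin{enumerate}
\item We have the exact identity
\[
\widehat S_w(t)-S(t)=Z(0)+\sum_{j\text{ censored by time }t}m_jZ(C_j),\qquad 0\le m_j\le\frac{w_j}{R(t)^2}.
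\]
The $m_j$ depend on the data in a complicated way, but we only use their size.
\item Given the censoring times, each $Z(\min\{t,C_j\})$ is a sum of independent bounded terms with means near zero. Its second moment is a variance of order $\|w\|_2^2$ plus a squared bias. By Chebyshev's inequality, $R(t)$ is rarely small.
\item For kernet weights, $\|w\|_2^2$ is at most $\kappa$ divided by the number of training points within distance $(1-\beta)\tau$ of the test point. Only points within distance $(1+\beta)\tau$ contribute bias.
\end{enumerate}

\section{Discussion}

We close with the scope and limits of the argument.

\paragraph{Other weights}
The first two steps (Proposition~\ref{prop:km}) hold for any weights that are determined by the embeddings, and they allow ties. They therefore apply as they stand to nearest neighbor weights, to uncompressed kernel weights, and to other ways of clustering. Only the third step would change.

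\paragraph{Limitations}
Like the original guarantee, Theorem~\ref{thm:main} needs the embedding to be learned on separate data, and it does not cover Chen's fine-tuning of the cluster summaries. A second moment argument also does not give the exponential tail bounds in supremum norm of \citet{chen2019}. We do not claim that the factor $\theta^{-3}$ is optimal.

\appendix

\section{Proofs}
\label{sec:proofs}

Appendices~\ref{sec:pf-identity}, \ref{sec:pf-km}, and~\ref{sec:pf-main} carry out the three steps in order.

\subsection{An Identity for the Weighted Kaplan-Meier Estimator}
\label{sec:pf-identity}

This step is deterministic. Suppose that all $Y_i>0$, so that $R(0)=1$. Fix $t\ge0$ and any function $g:[0,t]\to\mathbb R$. Let $J:=\{j:D_j=0,\ Y_j\le t\}$ be the set of points censored by time $t$. For $s\in[0,t]$, define
\[
Z(s):=\sum_{i=1}^nw_i\ind\{Y_i>s\}\big(\eta_i-g(s)\big),
\qquad\text{where}\quad
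\eta_i:=\begin{cases}1&\text{if }Y_i>t,\\ g(Y_i)&\text{if }i\in J,\\ 0&\text{otherwise.}\end{cases}
\]

\begin{lemma}
\label{lem:identity}
\emph{(Error as a combination of residual sums)}
If $R(t)>0$, then there are numbers $m_j$, $j\in J$, with $0\le m_j\le w_j/R(t)^2$ and $1+\sum_{j\in J}m_j\le1/R(t)$, such that
\[
\widehat S_w(t)-g(0)=Z(0)+\sum_{j\in J}m_jZ(Y_j).
\]
\end{lemma}

\begin{proof}
On $[0,t]$, let $A(s):=\widehat S_w(s)/R(s)$. This is a right-continuous step function with $A(0)=1$ and $0\le A\le1/R(t)$. By~\eqref{eq:km}, for $0<s\le t$,
\[
\widehat S_w(s)=A(s-)\big(R(s-)-\Delta_1(s)\big)=A(s-)\big(R(s)+\Delta_0(s)\big).
\]
Dividing by $R(s)$ shows that the jump of $A$ at $s$ is $A(s-)\Delta_0(s)/R(s)$. In particular, $A$ moves only at censoring times. Summing the jumps gives
\[
A(s)=1+\sum_{j\in J:\,Y_j\le s}m_j,\qquad\text{where}\quad m_j:=\frac{w_jA(Y_j-)}{R(Y_j)}.
\]
The stated bounds follow from $0\le A\le1/R(t)$ and $R(Y_j)\ge R(t)$. Next, exchanging the order of summation,
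\[
Z(0)+\sum_{j\in J}m_jZ(Y_j)
=\sum_{i=1}^nw_i\eta_i\Big[1+\sum_{j\in J:\,Y_j<Y_i}m_j\Big]-g(0)-\sum_{j\in J}m_jR(Y_j)g(Y_j).
\]
For $Y_i>t$ the bracket equals $A(t)$, so these points contribute $R(t)A(t)=\widehat S_w(t)$. For $i\in J$ it equals $A(Y_i-)$, so point $i$ contributes $w_iA(Y_i-)g(Y_i)=m_iR(Y_i)g(Y_i)$, and these contributions cancel the last sum. All other points have $\eta_i=0$.
\end{proof}

\subsection{An Error Bound for Fixed Weights}
\label{sec:pf-km}

\begin{proposition}
\label{prop:km}
Let $T_1,\dots,T_n,C_1,\dots,C_n$ be independent positive random variables, write $S_i(s):=\PP(T_i>s)$, and let the weights $w$ be deterministic. Let $t\ge0$, and let $S:[0,t]\to(0,1]$ be nonincreasing with $S(0)=1$. Suppose that for every $i$ with $w_i>0$,
\[
\PP(Y_i>t)\ge\theta>0\qquad\text{and}\qquad|S_i(s)-S(s)|\le\delta\quad\text{for all }s\in[0,t].
\]
Then
\[
\E\big[(\widehat S_w(t)-S(t))^2\big]\le\frac{4\|w\|_2^2+27\delta^2}{\theta^3}.
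\]
\end{proposition}

\begin{proof}
Discard the points with $w_i=0$. Define $Z$ using $g(s):=S(t)/S(s)\in(0,1]$, so that $g(0)=S(t)$ and $g(t)=1$. We use twice that a random variable confined to an interval of length~1 has variance at most $1/4$.

\emph{Bounding one residual sum.}
Condition on $C_{1:n}$. The $T_i$ remain independent and keep their distributions. Take any $s\in[0,t]$, which may depend on $C_{1:n}$, and write $Z(s)=\sum_iw_i\xi_i$ with $\xi_i:=\ind\{Y_i>s\}(\eta_i-g(s))$. If $C_i\le s$, then $\xi_i=0$. Otherwise, put $v:=\min\{t,C_i\}\in[s,t]$. Whether $C_i>t$ or $C_i\le t$, we have $\eta_i=g(v)\ind\{T_i>v\}$, and hence
\[
\xi_i=g(v)\ind\{T_i>v\}-g(s)\ind\{T_i>s\}.
\]
This function of $T_i$ takes only the values $0$, $-g(s)$, and $g(v)-g(s)$, all of which lie in $[-g(s),1-g(s)]$. Since $g(v)S(v)=g(s)S(s)$, its conditional mean is
\[
g(v)\big(S_i(v)-S(v)\big)-g(s)\big(S_i(s)-S(s)\big)\in[-2\delta,2\delta].
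\]
Adding the variance and the squared mean of $Z(s)$, we get
\begin{equation}
\E[Z(s)^2\mid C_{1:n}]\le\tfrac14\|w\|_2^2+4\delta^2.
\label{eq:second-moment}
\end{equation}

\emph{Combining the residual sums.}
Let $\mathcal E:=\{R(t)\ge2\theta/3\}$. On $\mathcal E$, Lemma~\ref{lem:identity} and the Cauchy-Schwarz inequality give
\begin{align*}
(\widehat S_w(t)-S(t))^2
&\le\Big(1+\sum_{j\in J}m_j\Big)\Big(Z(0)^2+\sum_{j\in J}m_jZ(Y_j)^2\Big)\\
&\le\Big(\frac3{2\theta}\Big)^3\Big(Z(0)^2+\sum_{j=1}^nw_jZ(\min\{t,C_j\})^2\Big).
\end{align*}
The second line uses the bounds on the $m_j$, that $R(t)\le1$, and that $Y_j=\min\{t,C_j\}$ for $j\in J$. Its coefficients are deterministic, and \eqref{eq:second-moment} applies to each of its terms.

Off $\mathcal E$, the squared error is at most~1. Since $R(t)$ has mean at least $\theta$ and variance at most $\|w\|_2^2/4$, Chebyshev's inequality gives $\PP(\mathcal E^c)\le9\|w\|_2^2/(4\theta^2)$. Therefore
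\[
\E\big[(\widehat S_w(t)-S(t))^2\big]
\le\frac{27}{8\theta^3}\cdot2\Big(\frac{\|w\|_2^2}4+4\delta^2\Big)+\frac{9\|w\|_2^2}{4\theta^2}
\le\frac{4\|w\|_2^2+27\delta^2}{\theta^3},
\]
because $\theta\le1$ and $\frac{27}{16}+\frac94<4$.
\end{proof}

\subsection{Proof of the Survival Kernet Error Bound (Theorem~\ref{thm:main})}
\label{sec:pf-main}

Let $r:=(1-\beta)\tau$ and $\rho:=(1+\beta)\tau$. If $r>r^*$, then $\mathcal L(\widehat S,S)\le1\le(\rho/r^*)^{2\alpha}$ and we are done. Assume that $r\le r^*$.

\paragraph{Deriving a pointwise bound}
Fix $u\in\mathcal U$ and $t\in[0,\thor]$, and condition on $U_{1:n}$. The weights~\eqref{eq:weights} are now deterministic, and the $2n$ times $T_i,C_i$ are independent and almost surely positive. By~\eqref{eq:net} and the triangle inequality,
\[
\|U_i-u\|_2\le r\ \Longrightarrow\ K_i\ge K(\tau),
\qquad\qquad
K_i>0\ \Longrightarrow\ \|U_i-u\|_2\le\rho.
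\]
Let $\Xi$ be the number of indices $i$ with $U_i\in B(u,r)$, and suppose first that $\Xi\ge1$. The first implication gives
\[
\|w\|_2^2\le\max_iw_i\le\frac{\kappa}{\Xi}\le\frac{2\kappa}{1+\Xi}.
\]
By the second implication and $\mathbf A^{\mathrm{survival}}$(b), whenever $w_i>0$ and $s\le t$,
\[
|S(s|U_i)-S(s|u)|\le\int_0^s|f_{\mathsf T}(z|U_i)-f_{\mathsf T}(z|u)|\,dz\le\lambda_{\mathsf T}t\rho^\alpha.
\]
By $\mathbf A^{\mathrm{survival}}$(a), we have $\PP(Y_i>t\mid U_i)\ge\theta$ and $S(t|u)\ge\theta>0$. Proposition~\ref{prop:km} thus applies to $S(\cdot|u)$ and yields
\begin{equation}
\E\big[(\widehat S(t|u)-S(t|u))^2\bigm|U_{1:n}\big]
\le\frac{8\kappa}{\theta^3(1+\Xi)}+\frac{27\lambda_{\mathsf T}^2t^2\rho^{2\alpha}}{\theta^3}.
\label{eq:pointwise}
\end{equation}
This also holds when $\Xi=0$, as the right-hand side then exceeds~1.

\paragraph{Completing the proof}
The count $\Xi$ is binomial with parameters $n$ and $p(u):=\PP_{\mathsf U}(B(u,r))>0$, so
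\[
\E\Big[\frac1{1+\Xi}\Big]=\int_0^1\E[z^\Xi]\,dz=\int_0^1\big(1-p(u)+p(u)z\big)^ndz\le\frac1{np(u)}.
\]
Averaging~\eqref{eq:pointwise} over $U_{1:n}$, over $t\in[0,\thor]$, and over $u\sim\PP_{\mathsf U}$ gives
\[
\E[\mathcal L(\widehat S,S)]\le\frac{8\kappa}{\theta^3n}\,\E\Big[\frac1{p(U)}\Big]+\frac{9\lambda_{\mathsf T}^2\thor^2}{\theta^3}\rho^{2\alpha}.
\]
It remains to show that $\E[1/p(U)]\le\Psi$. Assumption $\mathbf A^{\mathrm{intrinsic}}$ gives $1/p(u)\le1/(C_{d'}r^{d'})$. For the other bound, cover $\mathcal U$ by $N=N(r/2;\mathcal U)$ balls $B_1,\dots,B_N$ of radius $r/2$. Their centers lie in the support, so they have positive mass. If $u\in B_k$, then $B_k\subseteq B(u,r)$. Hence
\[
\E\Big[\frac1{p(U)}\Big]\le\sum_{k=1}^N\E\Big[\frac{\ind\{U\in B_k\}}{\PP_{\mathsf U}(B_k)}\Big]=N.\tag*{$\blacksquare$}
\]

\end{document}
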